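# A One-Step Proof of Calibration for Least-Squares Surrogates of Low-Rank Loss Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramaswamy, Agarwal and Tewari proved that a loss matrix of rank $d$, up to an additive constant, admits an explicit calibrated least-squares surrogate in $d$ dimensions. The usual proofs have two stages: they locate the minimizer of the surrogate risk, and then show that predictions near it remain optimal. We prove the full theorem without either stage. If $s$ is a better prediction than $t$, then a single translation lowers the surrogate risk by at least a fixed amount at every point decoded as $t$. Checking this takes one expansion of a square. The same calculation gives the known regret bound without conditioning, and applies to smooth surrogates whose risk has no minimizer.

## 1 Introduction

Learning algorithms for problems with finitely many outputs commonly replace the target loss by a convex surrogate, and calibration is the property that makes this replacement sound. A basic result in the area, due to Ramaswamy, Agarwal and Tewari [1, Theorem 3], turns any low-rank factorization of the loss matrix into a calibrated least-squares surrogate. Their proof rests on a continuity property of the target regret. Later work related such results to property elicitation [2, 3] and made them quantitative [4–7]. The shortest published route we know is the comparison inequality of Ciliberto, Rudi and Rosasco [4] (see also [5]), which combines the bias–variance decomposition with the Cauchy–Schwarz inequality.

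In this paper, we give a proof that consists of one calculation. To show that a point is far from optimal, it suffices to exhibit a much better point, and the factorization of the loss supplies one. The argument uses no minimizer of the surrogate risk, bias–variance decomposition, norm inequality or continuity, and it relies on no earlier result.

The device is borrowed from other settings. Our translation is the update of the structured perceptron [8]. That moving along a direction correlated with the residual reduces squared error is the standard progress argument in multicalibration [9], and the closest calculation we know is that of Błasiok et al. [10, Section 3]. Testing residuals against the loss vectors of decisions is central to decision calibration [11] and loss outcome indistinguishability [12]. (In [9–12], "calibration" refers to forecasts and has a different meaning.) Our contribution is to observe that one such step is a complete proof of the theorem of [1]. We have not seen the theorem proved this way.

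**Paper outline.** Section 2 fixes notation. Section 3 contains the entire proof, followed by a comparison with earlier arguments. Sections 4 and 5 reuse the calculation for regret bounds and for smooth surrogates, respectively.

## 2 Preliminaries and Background

**Setup.** We follow the notation of [1]. Labels lie in $\mathcal Y=[n]$, predictions lie in $\mathcal T=[k]$, and $\Delta_n$ is the set of probability vectors on $\mathcal Y$. For a target loss $\ell:\mathcal Y\times\mathcal T\to\mathbb R_+$ and a surrogate $\psi:\mathcal Y\times\mathbb R^d\to\mathbb R_+$, the risks under $\mathbf p\in\Delta_n$ are written

$$\mathbf p^\top\boldsymbol\ell_t=\sum_{y}p_y\,\ell(y,t),\qquad \mathbf p^\top\boldsymbol\psi(\mathbf u)=\sum_y p_y\,\psi(y,\mathbf u).$$

The surrogate risk is finite and nonnegative, so its infimum over $\mathbb R^d$ is finite. Norms are Euclidean, and $\inf\emptyset=+\infty$.

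**Definition 1** (Calibration). *Given* $\mathrm{pred}:\mathbb R^d\to\mathcal T$, *the pair* $(\psi,\mathrm{pred})$ *is $\ell$-calibrated if every* $\mathbf p\in\Delta_n$ *satisfies*

$$\inf_{\mathbf u:\ \mathrm{pred}(\mathbf u)\notin\operatorname{argmin}_t\mathbf p^\top\boldsymbol\ell_t}\mathbf p^\top\boldsymbol\psi(\mathbf u)\;>\;\inf_{\mathbf u\in\mathbb R^d}\mathbf p^\top\boldsymbol\psi(\mathbf u).$$

## 3 Calibration for Low-Rank Loss Matrices

We state the theorem in its original generality. In particular, ties may be broken arbitrarily, and $\mathbf p$ may have several optimal predictions.

**Theorem 2** ([1, Theorem 3]). *Suppose that* $\ell(y,t)=\boldsymbol\alpha_y^\top\boldsymbol\beta_t+c$ *for all $y$ and $t$, where* $\boldsymbol\alpha_y,\boldsymbol\beta_t\in\mathbb R^d$ *and* $c\in\mathbb R$. *Put*

$$\psi^*(y,\mathbf u)=\|\mathbf u-\boldsymbol\alpha_y\|^2,\qquad \mathrm{pred}^*(\mathbf u)\in\operatorname{argmin}_{t\in[k]}\mathbf u^\top\boldsymbol\beta_t .$$

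*Then* $(\psi^*,\mathrm{pred}^*)$ *is $\ell$-calibrated.*

*Proof.* Fix $\mathbf p\in\Delta_n$ and a non-optimal prediction $t$. Choose $s$ with $g=\mathbf p^\top\boldsymbol\ell_t-\mathbf p^\top\boldsymbol\ell_s>0$, and let $\mathbf w=\boldsymbol\beta_t-\boldsymbol\beta_s$. Then $\sum_yp_y\boldsymbol\alpha_y^\top\mathbf w=g$, so $\mathbf w\ne\mathbf 0$; put $\eta=g/\|\mathbf w\|^2$. Whenever $\mathrm{pred}^*(\mathbf u)=t$ we have $\mathbf u^\top\mathbf w\le0$, and expanding the square gives

$$\mathbf p^\top\boldsymbol\psi^*(\mathbf u)-\mathbf p^\top\boldsymbol\psi^*(\mathbf u+\eta\mathbf w)\;=\;2\eta g-2\eta\,\mathbf u^\top\mathbf w-\eta^2\|\mathbf w\|^2\;\ge\;\eta g. \tag{1}$$

So at every $\mathbf u$ decoded as $t$, the surrogate risk exceeds its infimum over $\mathbb R^d$ by at least $\eta g>0$, a number independent of $\mathbf u$. There are finitely many $t$, and the theorem follows. $\square$

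We now compare this with earlier arguments, using the same notation. Those of [1, 4, 5, 7] go through two stages.

1. *Solve the surrogate problem.* Introduce $\boldsymbol\mu=\sum_yp_y\boldsymbol\alpha_y$, and show that it minimizes the risk and that the risk grows away from it. The quickest way is to expand a square and obtain the bias–variance identity
$$\mathbf p^\top\boldsymbol\psi^*(\mathbf u)=\mathbf p^\top\boldsymbol\psi^*(\boldsymbol\mu)+\|\mathbf u-\boldsymbol\mu\|^2.$$

2. *Show that wrongly decoded points are far from $\boldsymbol\mu$.* In [1], this comes from proving that the regret of $\mathrm{pred}^*(\mathbf u)$ is continuous at $\boldsymbol\mu$. One can instead use the distance from $\boldsymbol\mu$ to the decision boundaries [7], taking some care when optimal predictions are tied. The comparison inequality [4, 5], reduced to its essentials, uses
$$g=\boldsymbol\mu^\top\mathbf w\le(\boldsymbol\mu-\mathbf u)^\top\mathbf w\le\|\boldsymbol\mu-\mathbf u\|\,\|\mathbf w\|.$$

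The two stages are then joined through the intermediate quantity $\|\mathbf u-\boldsymbol\mu\|$, and finiteness of $\mathcal T$ completes the argument.

The last of these routes is already short, but it needs both an identity and a separate inequality. Written from first principles it expands two squares, one for the identity and one to prove Cauchy–Schwarz. Eq. (1) expands a single square, as the first stage alone does, and nothing remains for a second stage to do. There is also no quantitative loss, since both arguments give the gap $\eta g=g^2/\|\mathbf w\|^2$.

## 4 Regret Bounds Without Conditioning

Consistency is usually derived by conditioning on the instance, bounding the conditional regret, and integrating with Jensen's inequality. The expansion behind Eq. (1) holds for each label separately, so it can be integrated directly.

Let $D$ be a distribution on $\mathcal X\times\mathcal Y$, and take all maps, including $\mathrm{pred}^*$, to be measurable. For $h:\mathcal X\to\mathcal T$ and $\mathbf f:\mathcal X\to\mathbb R^d$, write $\mathrm{er}^\ell_D[h]=\mathbf E\,\ell(Y,h(X))$ and $\mathrm{er}^{\psi^*}_D[\mathbf f]=\mathbf E\,\psi^*(Y,\mathbf f(X))$. Up to the form of the constant, the following is the comparison inequality of [4] for finite losses.

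**Theorem 3.** *In the setting of Theorem 2, let* $B=\max_{s,t}\|\boldsymbol\beta_t-\boldsymbol\beta_s\|$. *If* $\varepsilon=\mathrm{er}_D^{\psi^*}[\mathbf f]-\inf_{\mathbf f'}\mathrm{er}_D^{\psi^*}[\mathbf f']$ *is finite, then*

$$\mathrm{er}_D^\ell[\mathrm{pred}^*\circ\mathbf f]-\inf_h\mathrm{er}_D^\ell[h]\;\le\;B\sqrt\varepsilon .$$

*Proof.* Take any $y,\mathbf u,s$ and $\eta>0$, and put $t=\mathrm{pred}^*(\mathbf u)$ and $\mathbf w=\boldsymbol\beta_t-\boldsymbol\beta_s$. Since $\mathbf u^\top\mathbf w\le0$, expanding the square gives

$$\psi^*(y,\mathbf u+\eta\mathbf w)\le\psi^*(y,\mathbf u)-2\eta\big(\ell(y,t)-\ell(y,s)\big)+\eta^2B^2 .$$

Substitute $(y,\mathbf u,s)=(Y,\mathbf f(X),h(X))$ and take expectations. The point $\mathbf u+\eta\mathbf w$ is then a function of $X$, so the left side has expectation at least $\inf_{\mathbf f'}\mathrm{er}_D^{\psi^*}[\mathbf f']$. Hence, for every $h$,

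$$\mathrm{er}_D^\ell[\mathrm{pred}^*\circ\mathbf f]-\mathrm{er}_D^\ell[h]\le\frac{\varepsilon}{2\eta}+\frac{\eta B^2}{2}.$$

The infimum of the right side over $\eta>0$ is $B\sqrt\varepsilon$. $\square$

## 5 Calibration for Smooth Surrogates

The proof of Theorem 2 needs only an upper bound on the surrogate after the step, so it also works when no minimizer exists. Results of the following kind were obtained for smooth convex surrogates by Nowak-Vila, Bach and Rudi [6], using Bregman divergences.

**Theorem 4.** *Let $\ell$ and* $\mathrm{pred}^*$ *be as in Theorem 2. Suppose that* $\psi:\mathcal Y\times\mathbb R^d\to\mathbb R_+$, $\mathbf m:\mathbb R^d\to\mathbb R^d$ *and $L>0$ satisfy*

$$\psi(y,\mathbf u+\mathbf v)\le\psi(y,\mathbf u)+(\mathbf m(\mathbf u)-\boldsymbol\alpha_y)^\top\mathbf v+\tfrac L2\|\mathbf v\|^2\qquad\text{for all }y,\mathbf u,\mathbf v.$$

*Then* $(\psi,\mathrm{pred}^*\circ\mathbf m)$ *is $\ell$-calibrated.*

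*Proof.* Take $\mathbf p,t,g,\mathbf w$ as in the proof of Theorem 2, and put $\eta=g/(L\|\mathbf w\|^2)$. If $\mathrm{pred}^*(\mathbf m(\mathbf u))=t$, then $\mathbf m(\mathbf u)^\top\mathbf w\le0$, and so

$$\mathbf p^\top\boldsymbol\psi(\mathbf u)-\mathbf p^\top\boldsymbol\psi(\mathbf u+\eta\mathbf w)\ge\eta g-\tfrac L2\eta^2\|\mathbf w\|^2=\tfrac12\eta g .$$

This bound is positive and independent of $\mathbf u$, and there are finitely many $t$. $\square$

As an example from subset ranking, consider the Precision@$q$ loss on $r$ documents. Labels are vectors $\mathbf y\in\{0,1\}^r$, predictions are permutations $\sigma$, and the loss factors with $\boldsymbol\alpha_{\mathbf y}=\mathbf y$, $\beta_{\sigma i}=-\mathbf 1(\sigma(i)\le q)/q$ and $c=1$. By Taylor's theorem, the logistic surrogate

$$\psi(\mathbf y,\mathbf u)=\sum_{i=1}^r\big(\log(1+e^{u_i})-y_iu_i\big)$$

satisfies the hypothesis with $m_i(\mathbf u)=1/(1+e^{-u_i})$ and $L=1/4$. It is therefore calibrated when documents are sorted by decreasing $u_i$. When $\mathbf p$ is a point mass, this surrogate's risk has infimum $0$ and does not attain it. The proof needs no separate treatment of that case.

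## 6 Conclusion

The calibration theorem of Ramaswamy, Agarwal and Tewari follows from one observation: when $s$ is a better prediction than $t$, a fixed step along $\boldsymbol\beta_t-\boldsymbol\beta_s$ uniformly improves every point decoded as $t$. This removes the need to solve the surrogate problem or to study the decoder near its solution. The same step recovers the square-root regret bound and calibration for smooth surrogates.

## References

[1] H. G. Ramaswamy, S. Agarwal, and A. Tewari. Convex calibrated surrogates for low-rank loss matrices with applications to subset ranking losses. *NIPS*, 2013.

[2] A. Agarwal and S. Agarwal. On consistent surrogate risk minimization and property elicitation. *COLT*, 2015.

[3] D. Khurana, A. Thilagar, D. Kimpara, and R. Frongillo. Consistency conditions for differentiable surrogate losses. arXiv:2505.13760, 2025.

[4] C. Ciliberto, A. Rudi, and L. Rosasco. A consistent regularization approach for structured prediction. *NIPS*, 2016. arXiv:1605.07588.

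[5] A. Nowak-Vila, F. Bach, and A. Rudi. Sharp analysis of learning with discrete losses. *AISTATS*, 2019. arXiv:1810.06839.

[6] A. Nowak-Vila, F. Bach, and A. Rudi. A general theory for structured prediction with smooth convex surrogates. arXiv:1902.01958, 2019.

[7] V. Cabannes, F. Bach, and A. Rudi. Fast rates for structured prediction. *COLT*, 2021. arXiv:2102.00760.

[8] M. Collins. Discriminative training methods for hidden Markov models: Theory and experiments with perceptron algorithms. *EMNLP*, 2002.

[9] Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.

[10] J. Błasiok, P. Gopalan, L. Hu, and P. Nakkiran. When does optimizing a proper loss yield calibration? *NeurIPS*, 2023. arXiv:2305.18764.

[11] S. Zhao, M. P. Kim, R. Sahoo, T. Ma, and S. Ermon. Calibrating predictions to decisions: A novel approach to multi-class calibration. *NeurIPS*, 2021.

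[12] P. Gopalan, L. Hu, M. P. Kim, O. Reingold, and U. Wieder. Loss minimization through the lens of outcome indistinguishability. *ITCS*, 2023.
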